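# Principal score weighting by a single conditioning step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects within principal strata are hard to identify because stratum membership is latent. Ding and Lu (2017) showed that, under monotonicity and principal ignorability, these effects are differences of observed means weighted by principal scores. Their proof rests on five lemmas, and later derivations pass through an outcome regression and Bayes' rule. We give a proof consisting of two identities. The first writes the error of the weighting formula as the expected product of the outcome and a residual. The second shows that the residual has mean zero given the covariates and the outcome. All strata and both arms are treated at once. Changing only the second identity gives the theorem under mean ignorability, together with its sensitivity formulas.

**Keywords:** Causal inference; Covariate balance; Nonparametric identification; Principal ignorability; Principal stratification.

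## 1. Weighting for Latent Subgroups

In many experiments a variable such as compliance or survival is recorded between the treatment and the outcome. Frangakis and Rubin (2002) proposed comparing potential outcomes within principal strata, the subgroups defined by the two potential values of this variable. The instrumental variable method of Angrist et al. (1996) identifies one such comparison under an exclusion restriction. When that restriction is doubtful, one may instead weight units by principal scores, their probabilities of stratum membership given covariates (Jo and Stuart, 2009). The main theorem of Ding and Lu (2017, Proposition 2) justifies this weighting when both arms contain mixtures of strata.

The original proof reduces the covariates to a scalar score. Four lemmas compute the score within an observed group, show that it balances the covariates, transfer ignorability to the group, and transfer it again to the score. A fifth lemma supplies a change of measure.

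Later derivations avoid this reduction and work through a regression of the outcome on the covariates. They have three stages:

1. Bayes' rule expresses a stratum mean as a score-weighted average of a latent regression.
2. Ignorability and a mixture equation identify the latent regression with an observed one.
3. Iterated expectation turns the average of the observed regression back into a weighted mean of outcomes.

See Jiang et al. (2022, Sections 2.2 and 3.1) and, for one-sided noncompliance, Feller et al. (2017, Section 3.2) and Nguyen et al. (2024, Section 2.2). The argument closest to ours is that of Ding (2024, Section 26.5.1), who treats the one-sided case by restating ignorability as zero conditional covariance between the outcome and the stratum indicator.

We compare the weighted indicator of an observed group directly with the indicator of a latent stratum, and condition once. This replaces all three stages. The devices are borrowed. Conditioning on the covariates and a potential outcome together is the usual justification of inverse propensity weighting (e.g., Lunceford and Davidian, 2004), and it occurs inside the proof of Ding and Lu's Lemma A.3. Replacing a latent indicator by an observable weight is the idea behind Abadie (2003). The identification formulas below are known, and our contribution is the shorter route to them.

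Section 2 fixes notation. Section 3 states the theorem, and Sections 4 and 5 give its companions on balance and sensitivity. Section 6 compares the arguments. Complete proofs are in the supplementary material, where Section A.1 proves the main theorem.

## 2. Potential Outcomes and Principal Strata

Let $Z$ be a binary treatment with $0<\Pr(Z=1)<1$, and let $X$ be pretreatment covariates. For $z=0,1$, let $S(z)\in\{0,1\}$ and $Y(z)$ be the potential intermediate variable and outcome, with $E|Y(z)|<\infty$. We observe $Z$, $X$, $S=S(Z)$ and $Y=Y(Z)$. Equalities between random variables hold almost surely.

The principal stratum $U=(S(1),S(0))$ takes values $u=u_1u_0\in\{11,10,01,00\}$, which Ding and Lu denote by $ss,s\bar s,\bar ss,\bar s\bar s$. Put $I_u=1(U=u)$ and $\pi_u=\Pr(U=u)$. The principal causal effect is
$$
ACE_u=E\{Y(1)-Y(0)\mid U=u\}.
$$
Any statement about a mean within stratum $u$ presupposes $\pi_u>0$. The other strata may be empty.

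The first assumption holds throughout, and the second only where stated.

**Assumption 1 (Randomization).** $Z\perp\!\!\!\perp\{U,Y(1),Y(0),X\}$.

**Assumption 2 (Monotonicity).** $S(1)\ge S(0)$.

In arm $z$, stratum $u$ shares its value of $S(z)$ with exactly one other stratum $v$, which we call its *partner*:
$$
\{S(z)=u_z\}=\{U=u\}\cup\{U=v\}.
$$
The pairs are $\{11,10\}$ and $\{01,00\}$ under treatment, and $\{11,01\}$ and $\{10,00\}$ under control.

## 3. Nonparametric Identification by Weighting

### 3.1. Scores and Weights

The principal scores are $e_u(X)=\Pr(U=u\mid X)$, so $\pi_u=E\{e_u(X)\}$. Let $p_z(X)=\Pr(S=1\mid Z=z,X)$. We usually suppress the argument $X$.

Randomization gives $p_1=e_{11}+e_{10}$ and $p_0=e_{11}+e_{01}$. Monotonicity gives $e_{01}=0$, and hence identifies the scores:
$$
e_{11}=p_0,\qquad e_{10}=p_1-p_0,\qquad e_{00}=1-p_1. \tag{1}
$$

For a stratum $u$ with partner $v$ in arm $z$, define
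$$
w_{z,u}=\frac{e_u}{e_u+e_v}\Big/\frac{\pi_u}{\pi_u+\pi_v}. \tag{2}
$$
We read $0/0$ as $1$. The weight then equals one whenever the partner is empty, and no positivity condition on the scores is needed.

### 3.2. Ignorability and the Main Theorem

**Assumption 3 (General Principal Ignorability, GPI).** $Y(z)\perp\!\!\!\perp U\mid X$ for $z=0,1$. That is, $E\{I_t\mid X,Y(z)\}=e_t(X)$ for every stratum $t$.

**Proposition 1** (Ding and Lu, 2017, Proposition 2). *Under GPI, for each arm $z$ and stratum $u$,*
$$
E\{Y(z)\mid U=u\}=E(w_{z,u}Y\mid Z=z,S=u_z). \tag{3}
$$
*If Monotonicity also holds, the weights are identified by (1) and (2), and*
$$
\begin{aligned}
ACE_{10}&=E(w_{1,10}Y\mid Z=1,S=1)-E(w_{0,10}Y\mid Z=0,S=0),\\
ACE_{00}&=E(Y\mid Z=1,S=0)-E(w_{0,00}Y\mid Z=0,S=0),\\
ACE_{11}&=E(w_{1,11}Y\mid Z=1,S=1)-E(Y\mid Z=0,S=1).
\end{aligned}
$$

Weighting counts each member of the pair $\{u,v\}$ as a fraction $e_u/(e_u+e_v)$ of a member of $u$. The counting error is the residual
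$$
\frac{e_u}{e_u+e_v}(I_u+I_v)-I_u .
$$
It vanishes when each indicator is replaced by its score. Under GPI, conditioning on $X$ and $Y(z)$ makes exactly this replacement while holding the outcome fixed.

Ding and Lu note that equality of conditional means can replace GPI. Section 5.1 covers that stronger form of the theorem. Their one-sided result, which requires ignorability in only one arm, also follows.

**Corollary 1** (Ding and Lu, 2017, Proposition 1). *If $S(0)=0$ and $Y(0)\perp\!\!\!\perp U\mid X$, then for $u=10$ and $00$,*
$$
ACE_u=E(Y\mid Z=1,S=u_1)-E(e_uY\mid Z=0)/\pi_u .
$$

## 4. Balancing Properties of the Weights

The residual does not involve the outcome, so the same calculation applies to any function of the conditioning variables.

**Corollary 2.** *Under GPI, whenever $g\{X,Y(z)\}$ is integrable,*
$$
E\{w_{z,u}\,g(X,Y)\mid Z=z,S=u_z\}=E[g\{X,Y(z)\}\mid U=u].
$$
*If $g$ depends on $X$ alone, GPI is not needed.*

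For $g=h(X)$ the right side is the same in both arms, which gives the balancing conditions in Ding and Lu's Corollaries 1 and 2. The choices $Y-\beta^\top X$, $X$, $XY$ and $XX^\top$ give their Corollaries 3 and 4 on covariate adjustment.

## 5. Sensitivity Analysis

### 5.1. Relaxing Principal Ignorability

Let $m_{z,t}(X)=E\{Y(z)\mid U=t,X\}$, set to zero where $e_t=0$. By definition, $E\{I_tY(z)\mid X\}=e_tm_{z,t}$.

**Proposition 2.** *Fix an arm $z$ and a stratum $u$ with partner $v$. Suppose that $m_{z,u}=\lambda m_{z,v}$ on $\{e_ue_v>0\}$, for some function $\lambda=\lambda(X)\in(0,\infty)$. Then (3) holds with $w_{z,u}$ replaced by*
$$
\frac{\lambda e_u}{\lambda e_u+e_v}\Big/\frac{\pi_u}{\pi_u+\pi_v}.
$$

The hypothesis is vacuous when the partner is empty. Taking $\lambda=1$ therefore shows that, under Monotonicity, all of Proposition 1 holds if merely $m_{1,10}=m_{1,11}$ and $m_{0,10}=m_{0,00}$ wherever both strata concerned have positive scores. This is the weaker version of GPI in Ding and Lu's Section 6.1.

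For their sensitivity parameters $\varepsilon_z>0$, take $\lambda=\varepsilon_z$ for stratum $10$ and $\lambda=1/\varepsilon_z$ for its partner. This gives their Proposition 4 and, when $S(0)=0$, their Proposition 3.

### 5.2. Relaxing Monotonicity

Formula (3) does not use Monotonicity, so any restriction that identifies the scores can take its place.

**Proposition 3** (Ding and Lu, 2017, Proposition 6). *Suppose that GPI holds and $e_{01}=\xi e_{10}$ for a known $\xi\ge0$ with $\xi\ne1$. Then the weights (2) are identified, and*
$$
ACE_u=E(w_{1,u}Y\mid Z=1,S=u_1)-E(w_{0,u}Y\mid Z=0,S=u_0).
$$

## 6. Discussion

The proof of (3) uses Randomization once, GPI once and iterated expectation once. It needs none of the original lemmas. It also dispenses with Bayes' rule, the mixture equation and the outcome regression of the later derivations. Under mean ignorability the latent means must appear, since the hypothesis is stated in terms of them, but they never have to be identified and there is still only one conditioning step.

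The later derivations are already elementary, so the saving over them is smaller than the saving over the original proof. In the control arm of a one-sided experiment, $I_u+I_v=1$ and the residual becomes $e_u-I_u$. There our calculation is essentially the covariance argument of Ding (2024), and we claim no improvement. The gain is for the full theorem, where the mixtures in both arms now cost no more than that special case. The regression route remains useful for other purposes, such as the multiply robust estimators of Jiang et al. (2022).

# Supplementary material

Fix an arm $z$ and a stratum $u$ with partner $v$. For a function $r=r(X)\in[0,1]$, write
$$
w=r\,\frac{\pi_u+\pi_v}{\pi_u},\qquad D=r(I_u+I_v)-I_u .
$$
Both are bounded, so all expectations below exist.

## A.1. Proof of the Main Theorem

*Proof of Proposition 1.* On $\{Z=z\}$ we have $Y=Y(z)$, and $S=u_z$ means $U\in\{u,v\}$. Randomization then lets us drop the condition $Z=z$, so
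$$
E(wY\mid Z=z,S=u_z)-E\{Y(z)\mid U=u\}
=\frac{E\{w(I_u+I_v)Y(z)\}}{\pi_u+\pi_v}-\frac{E\{I_uY(z)\}}{\pi_u}
=\frac{E\{DY(z)\}}{\pi_u}. \tag{A.1}
$$
Take $r=e_u/(e_u+e_v)$, so that $w=w_{z,u}$. By GPI,
$$
E\{D\mid X,Y(z)\}=r(e_u+e_v)-e_u=0. \tag{A.2}
$$
Hence $E\{DY(z)\}=0$, which proves (3).

Subtracting the case $z=0$ from the case $z=1$ gives the three effects. Under Monotonicity $w_{1,00}=w_{0,11}=1$, because in both cases the partner is the empty stratum $01$. $\square$

## A.2. Proofs of the Corollaries

*Proof of Corollary 1.* Under treatment, both $10$ and $00$ have empty partners. Thus $r=1$ gives $w=1$ and $D=0$, and (A.1) vanishes with no ignorability assumption on $Y(1)$. Under control, (A.2) applies. There $S=0$ always and $e_u+e_v=\pi_u+\pi_v=1$, so $w_{0,u}=e_u/\pi_u$. $\square$

*Proof of Corollary 2.* The derivation of (A.1) is unchanged when $g(X,Y)$ and $g\{X,Y(z)\}$ replace $Y$ and $Y(z)$. By (A.2), $E[D\,g\{X,Y(z)\}]=0$. If $g$ depends on $X$ alone, use instead $E(D\mid X)=r(e_u+e_v)-e_u=0$, which holds by the definition of the scores. $\square$

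## A.3. Proofs for the Sensitivity Analysis

*Proof of Proposition 2.* Take $r=\lambda e_u/(\lambda e_u+e_v)$, so that $re_v=\lambda(1-r)e_u$. Since $D=rI_v-(1-r)I_u$,
$$
E\{DY(z)\mid X\}=re_vm_{z,v}-(1-r)e_um_{z,u}=(1-r)\,e_u\,(\lambda m_{z,v}-m_{z,u}).
$$
The first factor vanishes where $e_v=0$, the second where $e_u=0$, and the third everywhere else by hypothesis. Hence (A.1) is zero. $\square$

*Proof of Proposition 3.* We have $p_1-p_0=e_{10}-e_{01}=(1-\xi)e_{10}$, which identifies $e_{10}$. The other scores are $e_{01}=\xi e_{10}$, $e_{11}=p_1-e_{10}$ and $e_{00}=1-p_0-e_{10}$. The weights are therefore identified, and applying (3) in both arms gives the formula. $\square$
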